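# A Deterministic Query Algorithm for Learning a Spanning Forest in Weighted Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many CUT queries are needed to find a spanning forest of an unknown graph with $n$ vertices and arbitrary non-negative real edge weights. Chakrabarty and Liao (2023) gave a Monte Carlo algorithm with $O(n\log\log n(\log\log\log n)^2)$ queries, and Liao and Chakrabarty (2024) reduced this to $O(n)$ queries in expectation. Without randomness, the best bound for weighted graphs has remained the $O(n\log n)$ of binary search. We give a *deterministic* polynomial time algorithm that makes $O(n\log\log\log n)$ queries, which is within a factor $O(\log\log\log n)$ of optimal. The algorithm replaces random sampling with a combinatorial fact: a bipartite graph on the Boolean cube that has a large matching and no short edges must have a large *induced* matching.

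**Keywords:** Query Algorithms, Weighted Spanning Forest, Derandomization.

## 1. Introduction

Let $G=(V,E,w)$ be an undirected graph on $n$ known vertices whose edges and positive real weights are hidden. A CUT query names a set $S\subseteq V$ and is answered with the total weight of the edges leaving $S$. How many such queries does it take to find a spanning forest of $G$? We ask for the edges of the forest, and not only for the partition of $V$ into connected components.

Binary search finds each edge with $O(\log n)$ queries, which gives a deterministic $O(n\log n)$ bound (Harvey, 2008). Randomized algorithms do much better. Apers et al. (2022) solved the unweighted case with $O(n)$ expected queries. For weighted graphs, Chakrabarty and Liao (2023) obtained $O(n\log\log n(\log\log\log n)^2)$ queries with success probability $2/3$. Liao and Chakrabarty (2024) then gave a zero-error algorithm with $O(n)$ expected queries, matching the $\Omega(n)$ lower bound of Auza and Lee (2021). They also gave a deterministic algorithm with $O(n\log n/\log\log n)$ queries, but only for unweighted graphs.

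Weights are a real obstacle for a deterministic algorithm. In an unweighted graph a query counts edges, and so it tells us which parts of the graph are sparse enough to reconstruct. With weights, a single heavy edge can account for the answer. The randomized algorithms create sparse subgraphs by sampling, but any fixed sample can be defeated by the input. To our knowledge, no deterministic $o(n\log n)$ bound was known for finding a spanning forest under arbitrary weights. Our main result is the following.

**Theorem 1** *There is a deterministic polynomial time algorithm that finds a spanning forest of any $n$-vertex undirected graph with non-negative real weights using $O(n\log\log\log n)$* CUT *queries.*

Compared with Theorem 1 of Chakrabarty and Liao (2023), this uses fewer queries and removes both the randomness and the error. Compared with the previous deterministic bound, it lowers the cost per vertex from $\log n$ to $\log\log\log n$. Alternating its queries with those of the algorithm of Liao and Chakrabarty (2024) gives a zero-error algorithm that makes $O(n)$ queries in expectation and $O(n\log\log\log n)$ queries on every run.

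We do not reach a deterministic $O(n)$ bound. The constants in our proof are also very large, and we have not tried to optimize them.

### 1.1. Technical Overview

Like the earlier randomized algorithms, ours runs in Borůvka phases. A phase reduces to the *witness problem*: find a positive entry in every row of a non-negative matrix with $m$ rows and $s$ columns, where a query returns the sum of a submatrix.

Coin weighing lets us list the rows that are positive on a given set of columns at constant cost per row, plus a small polynomial overhead. This solves *tall* instances: if we may spend $\rho=s^{\Omega(1)}$ queries per column, then $O(1)$ further queries per row suffice. A square instance becomes tall when its columns are merged into $\sqrt s$ groups. Recursing inside the groups gives $O(\log\log s)$ queries per row.

To do better, we would like to search many groups at once. The difficulty is that a row assigned to one group may also have weight in the others, which corrupts a joint query. We therefore look for *teams*. A team consists of $K$ rows and $K$ sets of columns, with each row positive on its own set and zero on the rest. Once those sets have been narrowed to size $K$, the whole team can be finished with $O(K)$ queries. Rows in teams thus only need to be solved in an instance with $K$ times fewer columns.

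Our main subroutine spends $O(1)$ queries per row and column, and sends each row that it does not solve in one of two directions.

1. The row goes to a block of about $s^{1/\ell}$ columns on which it is positive. This decreases $s$.
2. The row goes to a family of instances that has $s^{1/\mathrm{poly}(\ell)}$ times fewer columns in total. This increases the affordable overhead $\rho$.

Let $\kappa=\log s/\log\rho$, and take $\ell$ to be a small power of $\kappa$. In both directions $\kappa$ drops to $\kappa^{1-\Omega(1)}$. After $O(\log\log\log s)$ steps it is constant, and the tall case applies.

The subroutine first tests every row on a few small blocks. A positive test gives the first outcome. Failed tests certify zeros, and we arrange these zeros in the pattern of Hamming balls. Lemma 7 shows that the part of the matrix not known to be zero then has either a small vertex cover or a large induced matching. Probing an induced matching produces either teams or more zeros. We continue until the vertex cover is small, at which point most remaining rows are confined to few columns. To keep the number of probes small, we carry this out at every node of a tree of depth $\ell$ over the columns.

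### 1.2. Related Works

Rubinstein et al. (2018) studied minimum cuts in the CUT query model. Deterministic minimum cut algorithms have been given for simple graphs by Anand et al. (2025) and for weighted graphs by Lee (2026). Assadi et al. (2021) studied the trade-off between rounds and queries for spanning forests. Chakrabarty and Liao (2026) found the components of a weighted hypergraph with $O(n)$ expected queries.

Our basic tool comes from coin weighing. Bshouty and Mazzawi (2011) proved the existence of query-optimal schemes for sparse real vectors, and Choi (2013) gave an efficient randomized scheme. Appendix B proves the deterministic version we need. It uses the halving method of Bshouty (2009) and Bshouty and Mazzawi (2012), together with Bshouty's Fourier form of the weighing scheme of Lindström (1965).

Alon et al. (2012) used strings at large Hamming distance to construct dense graphs that decompose into large induced matchings. Lemma 7 instead concerns *every* subgraph of a distance graph that retains a large matching. The entropy estimate in its proof is in the spirit of work on the Gap-Hamming problem (Chakrabarti and Regev, 2011; Hadar et al., 2019). We also use the two-point sampler of Chor and Goldreich (1989).

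### 1.3. Notations and Observations

Logarithms are to base 2. Running times count arithmetic operations and comparisons on query answers at unit cost. Pairs of weight zero are not edges.

For disjoint $S,T\subseteq V$, let $\mathsf{CROSS}(S,T)$ be the total weight between them. It costs three CUT queries, by the standard identity
$$2\,\mathsf{CROSS}(S,T)=\mathsf{CUT}(S)+\mathsf{CUT}(T)-\mathsf{CUT}(S\cup T).$$

**Definition 2** *An* instance *of the witness problem is a non-negative real matrix $A$ with no zero row. A query names a set $P$ of rows and a set $X$ of columns, and returns $A(P,X)=\sum_{r\in P,c\in X}A_{rc}$. A* witness *for row $r$ is a column $c$ with $A_{rc}>0$. To* solve *the instance is to find a witness for every row.*

A row $r$ is *positive on* $X$ if $A(\{r\},X)>0$, and *zero on* $X$ otherwise. If $r$ is positive on $X$, binary search finds a witness with $\lceil\log|X|\rceil$ queries.

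A *sub-instance* is an instance obtained by keeping some rows, choosing disjoint sets of columns, and summing each set into one column. A query to a sub-instance is a single query to $A$.

## 2. Subroutines

All subroutines are deterministic and run in time polynomial in their input size and in the parameter $h$. The first is the coin weighing tool.

**Lemma 3** *Let $\mathbf v$ be a non-negative real vector whose subset sums can be queried, and let $h\ge2$ be an integer. There is an algorithm $\mathsf{Collect}$ that returns $h$ positive coordinates of $\mathbf v$, or all of them if there are fewer than $h$. It makes $O\big(h(1+\log(\dim\mathbf v)/\log h)\big)$ queries.*

**Proof** See Appendix B. ■

**Lemma 4** *Let $P$ be a set of rows, let $Y_1,\dots,Y_g$ be sets of columns, and let $h\ge2$ be an integer. There is an algorithm $\mathsf{Sweep}$ that finds every row of $P$ that is positive on some $Y_i$, together with the first such $i$. If it finds $f$ rows, it makes $O\big((f+gh)(1+\log|P|/\log h)\big)$ queries.*

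**Proof** For $i=1,\dots,g$, apply $\mathsf{Collect}$ to the vector $(A(\{r\},Y_i))_r$, indexed by the rows of $P$ not yet found. Repeat until a call returns fewer than $h$ rows. There are at most $f/h+g$ calls in all. ■

The next two lemmas handle tall instances and teams.

**Lemma 5** *Let $\rho\ge2$ and $\kappa\ge1$. An instance with $m$ rows and $s\le\rho^\kappa$ columns can be solved with $O(\kappa(m+\rho s))$ queries.*

**Proof** Put $h=\lceil\rho\rceil$ and divide the rows into at most $1+m/(hs)$ batches of at most $hs$ rows. Run $\mathsf{Sweep}$ on each batch, with the single columns as the sets $Y_i$. A batch costs $O(\kappa hs)$ queries. ■

A *$K$-team* consists of rows $r_1,\dots,r_K$ and disjoint sets of columns $Y_1,\dots,Y_K$ such that $r_a$ is positive on $Y_b$ if and only if $a=b$. It remains a team if each $Y_a$ is replaced by a subset on which $r_a$ is positive.

**Lemma 6** *Given a $K$-team with $K\ge4$ and $|Y_a|\le K$ for all $a$, we can find witnesses for its rows with $O(K)$ queries.*

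**Proof** Put $g=h=\lceil\sqrt K\rceil$. Split each $Y_a$ as evenly as possible into parts $Y_a^1,\dots,Y_a^g$, and run $\mathsf{Sweep}$ on the team's rows with the sets $Y^i=\bigcup_aY_a^i$. Row $r_a$ is positive on $Y^i$ exactly when it is positive on $Y_a^i$. So $O(K)$ queries shrink every set to size at most $g$. Doing this once more leaves single columns. ■

Our last tool makes no queries. A matching $\{(z_a,x_a)\}$ in a bipartite graph $H$ is *induced* if $(z_a,x_b)\notin H$ whenever $a\ne b$. We write $\mathrm{dist}$ for Hamming distance.

**Lemma 7** *Let $d,k,L$ be integers with $L\ge40$ and $1\le k\le d/L^{50}$. Let $H$ be a bipartite graph whose two sides are copies of $\{0,1\}^d$, and in which every edge $(z,x)$ has $\mathrm{dist}(z,x)>d/L$. If $H$ has a matching with $2^{d-k}$ edges, then it has an induced matching with $2^k$ edges, and one can be found in time $2^{O(d)}$.*

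**Proof** Put $j=\lceil\sqrt{dk}\rceil$ and $D(R)=j(d/R)^{23}$. Then $k\le j\le2d/L^{25}$. Hence, for $d/L<R\le d$,
$$j\le D(R)\le 2d/L^2\le R/20.\tag{1}$$

Call a subcube of dimension $R\ge1$ *heavy* if $H$ has a matching of at least $2^{R-D(R)}$ edges with all endpoints in that subcube. The whole cube is heavy. Let $W$ be a heavy subcube of the smallest dimension $R$, and write $D=D(R)$. Since $W$ contains an edge, $R>d/L$, so (1) applies.

Let $M$ be any maximum matching inside $W$. Let $S$ and $T$ be its sets of left and right endpoints, and let $F=H\cap(S\times T)$.

**Proposition 8** $|F|\le|M|^2/2^{k+1}$.

**Proof** Suppose not. We show that a random edge of $F$ agrees in nearly half of its coordinates, and use this to find a smaller heavy subcube.

Identify $W$ with $\{-1,1\}^R$, and let $(z,x)$ be uniform on $F$. Write $\mathrm{Ent}$ for entropy and $I$ for mutual information, in bits. We have $\mathrm{Ent}(z,x)\ge2\log|M|-k-1$, while $\mathrm{Ent}(z)$ and $\mathrm{Ent}(x)$ are at most $\log|M|$. Therefore
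$$I(z;x)\le k+1,\qquad \mathrm{Ent}(z\mid x),\ \mathrm{Ent}(x\mid z)\ge R-D-k-1.\tag{2}$$

For any two random signs $a,b$, Pinsker's inequality gives $(\mathbf E a)^2/2\le1-\mathrm{Ent}(a)$ and $|\mathbf E[ab]-\mathbf Ea\,\mathbf Eb|\le\sqrt{2I(a;b)}$. It follows that
$$\mathbf E[ab]\ge-(1-\mathrm{Ent}(a))-(1-\mathrm{Ent}(b))-\sqrt{2I(a;b)}.\tag{3}$$

Let $\pi_i=(z_{<i},x_{<i})$. Conditioning does not increase entropy, so $\sum_i\mathrm{Ent}(z_i\mid\pi_i)\ge\mathrm{Ent}(z\mid x)$. The same holds with $z$ and $x$ exchanged. Two applications of the chain rule give
$$\sum_iI(z_i;x_i\mid\pi_i)\le\sum_{i,i'}I(z_i;x_{i'}\mid z_{<i},x_{<i'})=I(z;x).$$
Apply (3) to $(z_i,x_i)$ conditioned on each value of $\pi_i$, average, and sum over $i$. By concavity of the square root and (2),
$$\mathbf E\langle z,x\rangle\ge-2(D+k+1)-\sqrt{2R(k+1)}\ge-8D.$$
The last step uses $1\le k\le D$ and $Rk\le j^2\le D^2$. Thus the number $y$ of coordinates in which $z$ and $x$ agree satisfies $\mathbf Ey\ge R/2-4D$.

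Let $J$ be an independent, uniformly random set of $j$ coordinates of $W$. By Jensen's inequality and (1),
$$\mathbf{Pr}[z_J=x_J]\ge\mathbf E\left[\left(\frac{\max(y-j,0)}R\right)^j\right]\ge2^{-j}\left(1-\frac{10D}R\right)^j\ge2^{-j-20jD/R}.$$
Fix a set $J$ on which at least this fraction of the edges of $F$ agree. The values on $J$ divide $W$ into $2^j$ subcubes of dimension $R-j$. Let $\mu$ be the largest size of a matching of $H$ inside any one of them.

By König's theorem, the edges of $F$ inside such a subcube $W'$ are covered by at most $\mu$ vertices. So there are at most $\mu(|S\cap W'|+|T\cap W'|)$ of them. Summing over $W'$ gives
$$2\mu|M|\ge|F|\,2^{-j-20jD/R}.$$
Since $k+2\le3j^2/d\le3jD/R$, we obtain
$$\log\mu\ge\log|M|-k-2-j-\frac{20jD}R\ge(R-j)-D\left(1+\frac{23j}R\right)\ge(R-j)-D(R-j).$$
So a subcube of dimension $R-j$ is heavy, contradicting the choice of $W$. ■

Form a graph on $M$ in which two edges are adjacent if an edge of $F\setminus M$ joins them. It has at most $|F|-|M|$ edges, so its average degree plus one is at most $2|F|/|M|\le|M|/2^k$. By Turán's theorem it has an independent set of size $2^k$, and the minimum-degree greedy algorithm finds one. This is the required induced matching. We can find $W$ and $M$ by computing a maximum matching in each of the $3^d$ subcubes. ■

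## 3. Main Algorithm

We first describe the reduction step. We then apply it recursively to the witness problem, and finally return to spanning forests.

The reduction takes an integer $\ell\ge64$ and an instance with $s$ columns and at most $s$ rows, where $\log s\ge\ell^{600}$. Pad the matrix with zero columns until it has $\sigma$ columns, where $\sigma$ is the least power of two with $\sigma\ge s$. Set
$$d=\left\lfloor\frac{\log\sigma}{\ell+8}\right\rfloor,\quad N=2^d,\quad L=\ell^5,\quad K=2^{\lfloor d/L^{50}\rfloor},\quad u=2^{\lfloor d/\ell\rfloor},\quad\lambda=s^{1/\ell^{300}},\quad\sigma_i=\frac\sigma{N^i}.$$
Let $\Delta$ be the size of a Hamming ball of radius $d/L$ in $\{0,1\}^d$. We use the following relations among these numbers.

**Proposition 9**

1. $N^8\le\sigma_\ell\le s^{10/\ell}$.
2. $(u\Delta)^\ell\le N^2$.
3. $(4/u)(2\Delta)^\ell\le1/\log\sigma$.
4. $\log\sigma\le\lambda$ *and* $4\ell\lambda\le K\le N$.

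**Proof** See Appendix A. ■

**The tree.** Take the complete $N$-ary tree of depth $\ell$. The root owns all the columns, and every internal node divides its columns equally among its children, in order. A node of depth $i$ thus owns $\sigma_i$ columns. The original columns owned by a leaf form a *block*. We index the children of each node by $\{0,1\}^d$, which we identify with the field $\mathbb F_N$. Fix a set $U\subseteq\mathbb F_N$ of size $u$.

**Tokens.** Tokens specify where each row will be tested, and are placed before any query is made. The root holds $\sigma$ tokens. Each row owns one of them, and the rest are dummies.

At every internal node, assign labels $(\alpha,\beta)\in\mathbb F_N^2$ to the tokens there, using all labels equally often. A token makes $u$ *attempts*, one for each $\gamma\in U$. The *type* of the attempt is $z=\alpha+\beta\gamma$. The attempt sends one copy of the token, with the same owner, to each of the $\Delta$ children $x$ with $\mathrm{dist}(z,x)\le d/L$. The copies receive new labels at the children.

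For fixed $\gamma$, all types occur equally often. By induction, every node of depth $i$ holds exactly $p_i=\sigma_i(u\Delta)^i$ tokens. This is a multiple of $N^2$, as the labeling requires. Proposition 9 also gives $p_i\le\sigma_i^2$.

**Processing the tree.** All rows are initially *live*. A row is *retired* when it is solved or placed in a sub-instance. We run Algorithm 1 at every node, children before parents. At node $v$ it defines a subset $X_v$ of the columns of $v$, and marks some of the tokens at $v$ as *settled*.

> **Algorithm 1** $\mathsf{ProcessNode}$
>
> **Input:** A node $v$ of depth $i$ whose children have been processed.
>
> *If $v$ is a leaf:*
>
> 1. Let $X_v$ be all the columns of $v$. Run $\mathsf{Sweep}$ on the live rows with a token at $v$, using the single set $X_v$ and $h=\sigma_\ell$. Assign the rows found to the block of $v$ and retire them. Mark all tokens at $v$ as settled.
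>
> *If $v$ is internal:*
>
> 2. Call an attempt at $v$ *clean* if all $\Delta$ copies it sent are settled. Let $P_z$ denote the set of currently live rows that have a clean attempt of type $z$ at $v$.
> 3. Set $\theta\leftarrow\sigma_i/N^4$ and $H\leftarrow\{(z,x):\mathrm{dist}(z,x)>d/L\}$, a bipartite graph between types and children.
> 4. **While** $H$ has a matching with $N/K$ edges:
>    - (a) Use Lemma 7 to find an induced matching $(z_1,x_1),\dots,(z_K,x_K)$.
>    - (b) For each $a$, run $\mathsf{Collect}$ with $h=\theta$ to obtain a set $R_a\subseteq P_{z_a}$ of rows positive on $X_{x_a}$.
>    - (c) If $|R_a|=\theta$ for every $a$, divide these rows into $\theta$ tuples, each with one row from every $R_a$. *Attach* the rows of $R_a$ to the child $x_a$ and retire them.
>    - (d) Otherwise choose one $a$ with $|R_a|<\theta$. Solve the rows of $R_a$ by binary search, retire them, and delete $(z_a,x_a)$ from $H$.
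> 5. Compute a minimum vertex cover of $H$, consisting of a set $Z$ of types and a set $B$ of children. Set $X_v\leftarrow\bigcup_{x\notin B}X_x$. Mark a token as settled if it has a clean attempt whose type is outside $Z$.

**Lemma 10** *Let $\ell\ge64$ and $\log s\ge\ell^{600}$. Given an instance with $s$ columns and at most $s$ rows, we can use $O(s)$ queries to produce sub-instances with pairwise disjoint row sets, of two kinds:*

1. *one sub-instance per block, whose columns are the columns of that block;*
2. *further sub-instances with at most $s/\lambda$ columns in total.*

*Given solutions to these, $O(s)$ more queries solve the original instance. The blocks have size at most $s^{10/\ell}$ and depend only on $s$ and $\ell$. The implied constants do not depend on $\ell$.*

**Proof** Process the tree as described. By König's theorem, the cover in line 5 satisfies $|Z|+|B|<N/K$. We first show what the marks certify.

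**Proposition 11** *A live row with a settled token at $v$ is zero on $X_v$. Moreover, the sets $R_a$ in line 4(c) are disjoint, and each tuple formed there is a $K$-team with the sets $X_{x_1},\dots,X_{x_K}$.*

**Proof** We use induction from the leaves. Line 1 gives the claim at a leaf. At an internal node we maintain the invariant
$$(z,x)\notin H\quad\Longrightarrow\quad\text{every row of }P_z\text{ is zero on }X_x.\tag{4}$$
Initially, $(z,x)\notin H$ means $\mathrm{dist}(z,x)\le d/L$. A row of $P_z$ then has a settled token at $x$, so (4) holds by induction. When line 4(d) deletes $(z_a,x_a)$, the set $R_a$ contains every row of $P_{z_a}$ that is positive on $X_{x_a}$, and these rows are retired. The sets $P_z$ only shrink, so (4) is preserved.

The matching in line 4(a) is induced. By (4), a row of $R_a$ is therefore zero on $X_{x_b}$ for every $b\ne a$, while it is positive on $X_{x_a}$. This proves the claims about line 4(c).

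Finally, a live row with a settled token at $v$ lies in $P_z$ for some $z\notin Z$. For every child $x\notin B$ we have $(z,x)\notin H$. By (4), the row is zero on $X_v$. ■

**Proposition 12** *At most $\sigma/\log\sigma$ tokens at the root are unsettled.*

**Proof** Let $\nu_i$ be the largest fraction of unsettled tokens at a node of depth $i$, so that $\nu_\ell=0$. Consider a node of depth $i<\ell$. An unsettled token there has at least $u/2$ attempts that are not clean, or at least $u/2$ attempts with type in $Z$.

The node sends $p_iu\Delta$ copies to its children, and each unsettled copy spoils just one attempt. So at most $\nu_{i+1}p_iu\Delta$ attempts are not clean. The first case thus covers at most a $2\Delta\nu_{i+1}$ fraction of the tokens.

For the second case, fix the set $Z$ that the algorithm computed. Its density is less than $1/K\le1/4$. A uniformly chosen token has a uniform label, so its types $\alpha+\beta\gamma$, for $\gamma\in U$, are uniform and pairwise independent. The number of them in $Z$ has mean and variance at most $u/4$. By Chebyshev's inequality, it reaches $u/2$ for at most a $4/u$ fraction of the tokens.

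Hence $\nu_i\le2\Delta\nu_{i+1}+4/u$. By Proposition 9, $\nu_0\le(4/u)(2\Delta)^\ell\le1/\log\sigma$. ■

*The sub-instances.* The rows assigned to blocks in line 1 form the sub-instances of the first kind.

For each non-root node $x$, take the rows attached to $x$, and merge the columns of $X_x$ into as few groups of size at most $K$ as possible. At depth $i$ this sub-instance has at most $\sigma_i/K$ columns, since $K$ divides $\sigma_i$. Over all nodes there are at most $\ell\sigma/K$ such columns.

It remains to treat the rows that are still live. Those whose root token is unsettled are solved by binary search, which costs $O(s)$ queries by Proposition 12. The others are zero on $X_{\mathrm{root}}$, so they form a sub-instance with the columns outside $X_{\mathrm{root}}$. A node of depth $i$ discards at most $|B|\sigma_{i+1}\le\sigma_i/K$ columns in line 5. This last sub-instance therefore has at most $\ell\sigma/K$ columns.

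In total, the sub-instances of the second kind have at most $2\ell\sigma/K\le4\ell s/K\le s/\lambda$ columns.

*Finishing.* Suppose that all sub-instances have been solved. Only the attached rows still lack witnesses. For a row attached to $x$, we know a subset of $X_x$ of size at most $K$ on which it is positive. By Proposition 11, Lemma 6 applies to each tuple. The tuples are disjoint, so this costs $O(s)$ queries.

*Queries made by Algorithm 1.* A leaf holds at most $\sigma_\ell^2$ tokens. If it retires $f$ rows, it costs $O(f+\sigma_\ell)$ queries. The leaves thus cost $O(s)$ in total.

At an internal node of depth $i$ we have $\theta\ge\sqrt{\sigma_i}$, and so $|P_z|\le p_i\le\theta^4$. Line 4(b) therefore costs $O(K\theta)$ queries. An iteration that ends in line 4(c) retires $K\theta$ rows, so all such iterations together cost $O(s)$.

An iteration that ends in line 4(d) costs $O(K\theta+\theta\log\sigma)=O(N\theta)$ and deletes an edge of $H$. There are at most $N^2$ such iterations at the node, and they cost $O(N^3\theta)=O(\sigma_i/N)$. Summing over the tree gives $O(\ell\sigma/N)=O(s)$. ■

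We now apply the reduction recursively.

**Lemma 13** *An instance with $m$ rows and at most $s$ columns, where $s\ge16$, can be solved in deterministic polynomial time with $O((m+s)\log\log\log s)$ queries.*

**Proof** Choose a constant $\kappa_0$ such that
$$\lfloor\kappa^{1/600}\rfloor\ge\max(64,\,10\kappa^{1/1000})\qquad\text{for all }\kappa\ge\kappa_0,$$
and put $\kappa_{t+1}=\kappa_t^{1.001}$. We show that there are integer constants $C_0,C_1$ with the following property. For every $t\ge0$ and $\rho\ge2$, an instance with $m$ rows and $s\le\rho^{\kappa_t}$ columns can be solved with at most
$$C_0(m+\rho s)+C_1t(m+s)\tag{5}$$
queries. The lemma follows by taking $\rho=2$ and $t=O(\log\log\log s)$.

The case $t=0$ is Lemma 5, which fixes $C_0$. Assume the claim for $t$, and let $s\le\rho^{\kappa_{t+1}}$. If $s\le\rho^{\kappa_t}$, the induction hypothesis applies. If $\log s\le C_1t$, binary search on each row suffices. Otherwise put $\ell=\lfloor\kappa_t^{1/600}\rfloor$. Then $\log s>\kappa_t\ge\ell^{600}$, and Proposition 9 gives $C_1t<\log s\le\lambda$.

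Divide the rows into $\lceil m/s\rceil$ batches of size at most $s$, and apply Lemma 10 to each. Including the finishing steps, this costs at most $C_2(m+s)$ queries for an absolute integer constant $C_2$. Let $m_1$ and $m_2$ be the numbers of rows in sub-instances of the first and second kind. Then $m_1+m_2\le m$.

All batches use the same blocks, so we combine their sub-instances of the first kind into one per block. Each has at most $s^{10/\ell}\le\rho^{\kappa_t}$ columns, and together they have $s$ columns. By induction, solving them costs at most
$$C_0(m_1+\rho s)+C_1t(m_1+s).$$

Each sub-instance of the second kind has at most $s=\lambda^{\ell^{300}}\le\lambda^{\kappa_t}$ columns, and together they have at most $(m+s)/\lambda$ columns. We apply the induction hypothesis with $\lambda$ in place of $\rho$. Since $C_1t\le\lambda$, solving them costs at most
$$C_0(m_2+m+s)+C_1tm_2+(m+s).$$
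Adding the three costs proves (5) for $t+1$, with $C_1=C_0+C_2+1$.

Each reduction takes polynomial time, since $N\le s$ and there are at most $(\ell+1)\sigma N^2$ tokens. We skip sub-instances without rows, so each level of the recursion has at most $m$ calls. ■

The final algorithm solves one instance of the witness problem per Borůvka phase.

> **Algorithm 2** $\mathsf{DeterministicForest}$
>
> **Input:** CUT query access to $G$.
> **Output:** A spanning forest $\mathcal F$ of $G$.
>
> 1. Set $\mathcal F\leftarrow\emptyset$ and $\mathcal C\leftarrow\{\{v\}:v\in V\}$.
> 2. Remove from $\mathcal C$ every component $C$ with $\mathsf{CUT}(C)=0$. Set $t\leftarrow|\mathcal C|$. If $t=0$, **return** $\mathcal F$.
> 3. Starting from $\mathcal I=\emptyset$, scan $\mathcal C$ and add $C$ to $\mathcal I$ whenever $\mathsf{CROSS}(C,\bigcup\mathcal I)=0$. Let $\mathcal R$ be the larger of $\mathcal I$ and $\mathcal C\setminus\mathcal I$, and let $\mathcal B$ be the other.
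> 4. Split the vertices of $\bigcup\mathcal B$ into at most $t$ sets $Y$ of size at most $\lceil n/t\rceil$. Use Lemma 13 to solve the instance with entries $\mathsf{CROSS}(C,Y)$, for $C\in\mathcal R$.
> 5. For each $C\in\mathcal R$ with witness $Y$, find an edge between $C$ and $Y$ by binary search in $C$ and then in $Y$. Add these edges to $\mathcal F$, merge the components they join, and go to line 2.

**Theorem 14** *Algorithm 2 runs in deterministic polynomial time, returns a spanning forest of $G$, and makes $O(n\log\log\log n)$* CUT *queries.*

**Proof** *Correctness.* After line 2, every component in $\mathcal C$ has an edge to another component in $\mathcal C$. There are no edges between members of $\mathcal I$, so each of them has an edge to $\mathcal C\setminus\mathcal I$. By construction, each member of $\mathcal C\setminus\mathcal I$ has an edge to $\mathcal I$. The matrix in line 4 therefore has no zero row. A query to it is one CROSS query.

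Line 5 joins each member of $\mathcal R$ to exactly one member of $\mathcal B$. This creates no cycle and leaves $|\mathcal B|\le t/2$ components. A component is removed only when no edge leaves it, so the output is a spanning forest.

*Queries.* Since $t$ at least halves in each phase, its values sum to at most $2n$. Lines 2 and 3 thus cost $O(n)$ queries in total, and line 4 costs $O(n\log\log\log n)$.

By concavity of the logarithm, $\sum_{C\in\mathcal C}\log|C|\le t\log(n/t)$. So line 5 costs $O(t\log(2n/t))$ in one phase. For each $i\ge0$, at most one phase has $n/2^{i+1}<t\le n/2^i$. The total cost of line 5 is therefore $O\big(\sum_i(i+2)n/2^i\big)=O(n)$. ■

This proves Theorem 1.

## 4. Concluding Thoughts

The deterministic CUT query complexity of finding a spanning forest under arbitrary non-negative weights lies between $\Omega(n)$ and $O(n\log\log\log n)$. Closing this gap is the main open question. It amounts to understanding the witness problem. Indeed, view the matrix as a bipartite graph, and contract the columns along a known path. Choosing an edge from each row to the contracted vertex is exactly the task of finding witnesses.

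The remaining factor in our bound comes from identifying a row once at every level of the recursion. To remove it by this method, one would want a single pattern of zeros that forces large induced matchings at all scales at once, while testing each row in few places at the small scales. We do not know whether such a pattern exists.

## Appendix A. Proof of Proposition 9

Write $x=\log s\ge\ell^{600}$. Then $x\le\log\sigma\le x+1$ and $d\ge x/(2\ell)\ge\ell^{598}$.

For part 1, the definition of $d$ gives
$$8d\le\log\sigma_\ell<8d+\ell+8\le9d\le10x/\ell.$$

The binary entropy of $1/L$ is at most $2/\sqrt L$. The entropy bound for Hamming balls and $\ell\ge64$ thus give $\log\Delta\le2d/\sqrt L\le d/(4\ell^2)$. Hence $\ell\log(u\Delta)\le d+d/(4\ell)\le2d$, which is part 2.

For part 3,
$$\log\big((4/u)(2\Delta)^\ell\big)\le3+\ell-\frac{3d}{4\ell}\le-\frac d{2\ell}\le-\sqrt x\le-\log(x+1).$$

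For part 4, we have $\log\lambda=x/\ell^{300}\ge\sqrt x\ge\log(x+1)$, and
$$d\ge\log K\ge\frac x{2\ell^{251}}-1\ge\frac x{\ell^{300}}+\log(4\ell).\qquad■$$

## Appendix B. Proof of Lemma 3

If $h$ is below an absolute constant, repeated binary search suffices. So assume that $h$ is large. We first treat vectors of small dimension.

**Proposition 15** *Suppose that a non-negative vector of dimension at most $h$ has an unknown number $e$ of positive coordinates. All of them can be found deterministically with $O(e+\sqrt h)$ queries, in time polynomial in $h$.*

**Proof** Query the total sum, and stop if it is zero. Otherwise we maintain disjoint sets $S_1,\dots,S_p$ that cover the support and have known positive sums $w_1,\dots,w_p$. Initially $p=1$, and always $p\le e$.

A *round* halves every set, learns the sum $y_i\in[0,w_i]$ of the first half of each $S_i$, and drops the halves of sum zero. After $\lceil\log h\rceil$ rounds only singletons remain. Call $i$ a *split* if $0<y_i<w_i$. Each split increases $p$, so there are at most $e$ splits over all rounds. It therefore suffices to carry out a round with $f$ splits using
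$$O(f+p/\log h+h^{0.4})\tag{6}$$
queries.

Divide the indices into $\lceil p/g\rceil$ groups of size at most $g=\lfloor(\log h)/20\rfloor$. For a group $G$ and an integer $t\ge1$, let $\mathcal Y_t(G)$ be the set of vectors in $\prod_{i\in G}[0,w_i]$ with at most $t$ splits.

*Equations for one group.* We construct a matrix $M_G$ with $2t+1$ rows and entries in $\{0,\dots,4^g\}$ that is injective on $\mathcal Y_t(G)$.

Outside some set of at most $2t$ positions, a difference of two members of $\mathcal Y_t(G)$ has $i$th coordinate in $\{0,w_i,-w_i\}$. Choosing these positions and the values elsewhere determines a subspace of dimension at most $2t+1$ containing the difference. There are at most $4^g$ such subspaces.

We add rows to $M_G$ one at a time. From each subspace that meets the current kernel non-trivially, pick a non-zero vector of the intersection. Choose the entries of the new row from left to right so that it is orthogonal to none of these vectors. This is possible because each vector forbids just one value, at its last non-zero position. Every new row lowers the dimension of every non-trivial intersection, so $2t+1$ rows suffice.

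The construction takes polynomial time. So does finding a preimage under $M_G$ in $\mathcal Y_t(G)$, if there is one. For this we try the at most $3^g$ ways of declaring each $y_i$ to be $0$, $w_i$, or one of at most $t$ splits, and solve a linear system for each.

*Evaluating the equations.* We define a procedure $\mathsf{Resolve}(\mathcal G,t)$ that learns $y_G=(y_i)_{i\in G}$ for every group $G$ in a family $\mathcal G$. Let $q$ be the least integer with $2^{q-1}\ge\max(|\mathcal G|,h^{1/3})$. Give the groups distinct *names* $a(G)\subseteq\{1,\dots,q\}$ of size at least $q/2$. Then $2^{|a(G)|-1}\ge4^g$.

For each of the $2t+1$ row positions, do the following. For $i\in G$, let $c_i$ be the entry of $M_G$ in this row and in column $i$. Choose a function $\phi_i:\{0,1\}^q\to\{0,1\}$ that depends only on the coordinates in $a(G)$. It should equal 1 on exactly $c_i$ of the even-weight patterns of those coordinates, and on no odd-weight pattern. For every $\xi\in\{0,1\}^q$, one query gives
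$$\Phi(\xi)=\sum_{G\in\mathcal G}\sum_{i\in G}\phi_i(\xi)\,y_i.$$

Consider the Fourier coefficients $\widehat\phi(a)=\mathbf E_\xi\big[\phi(\xi)(-1)^{\sum_{l\in a}\xi_l}\big]$. For $i\in G$ we have $\widehat\phi_i(a(G))=c_i2^{-|a(G)|}$, and $\widehat\phi_i(a)=0$ unless $a\subseteq a(G)$. Thus $\widehat\Phi(a(G))$ equals $2^{-|a(G)|}\sum_{i\in G}c_iy_i$, plus contributions from groups whose names strictly contain $a(G)$. Once those groups are known, we can compute $M_Gy_G$.

*Decoding.* The procedure handles the names in decreasing order of size. For each group whose name has the current size, it computes $M_Gy_G$ and looks for a preimage in $\mathcal Y_t(G)$. If there is one, it queries the union of the halves to which this candidate assigns sum zero, and accepts if the answer is zero.

By non-negativity, acceptance implies $y_G\in\mathcal Y_t(G)$, so an accepted candidate is correct. Conversely, every group with at most $t$ splits is accepted. If any groups of the current name size are not accepted, they are passed together to $\mathsf{Resolve}(\cdot,2t)$ before the next size is handled. A round consists of calling $\mathsf{Resolve}$ on all groups with $t=1$.

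*Cost.* Apart from its recursive calls, a call costs $O(t(|\mathcal G|+h^{1/3}))$ queries. A group with $f_G$ splits takes part in at most one call for each power of two $t\le\max(1,2f_G)$, and in no other calls. The terms $t|\mathcal G|$ therefore sum to $O(\lceil p/g\rceil+f)$.

Every call has $t\le2g$ and makes $O(\log h)$ recursive calls. The recursion has depth $O(\log\log h)$, so there are $h^{o(1)}$ calls in all. The terms $th^{1/3}$ thus sum to $O(h^{0.4})$. This proves (6). ■

To prove Lemma 3, put the coordinates of $\mathbf v$ at the leaves of a complete $\lfloor\sqrt h\rfloor$-ary tree, padding with zeros. Its depth is $O(1+\log(\dim\mathbf v)/\log h)$. Call a node *positive* if the coordinates below it have positive sum. At each depth we keep a list of $h$ positive nodes, or of all positive nodes if there are fewer. One query gives the list for the root.

To descend one level, take the listed nodes $\lfloor\sqrt h\rfloor$ at a time, and apply Proposition 15 to the vector of sums at their children. This vector has dimension at most $h$. Stop when the list is exhausted or at least $h$ positive children are known, and in the latter case keep $h$ of them. Every positive node has a positive child, so the new list has the required property.

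At each level there are $O(\sqrt h)$ calls, and they find fewer than $2h$ positive children in total. A level therefore costs $O(h)$ queries. The list at the last level is the output of $\mathsf{Collect}$. ■
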